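\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\df}{\operatorname{def}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cr}{\mathrm{Cr}}
\newcommand{\Se}{\mathrm{Se}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\W}{\mathsf{W}}

\title{Uncomputability of the Secret-Key Capacity over a Pair of Stochastically Degraded Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi and Safavi-Naini asked for a single-letter characterization of the secret-key capacity of two Discrete Memoryless Broadcast Channels (DMBCs) in opposite directions, each stochastically degraded with independent channels. We prove that no algorithm, given such a pair with rational transition probabilities, approximates this capacity to within a fixed number of bits. The alphabets are finite, but their sizes are part of the input. Hence there is no single-letter or finite-letter formula with computable cardinality bounds, and every computable upper bound is loose by an unbounded amount. The result holds even when the backward channel is noiseless and public. The same construction shows that the secrecy capacity of stochastically degraded wiretap channels with public or secure feedback is uncomputable, in the same sense, at every fixed positive feedback rate.
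\end{abstract}

\section{Introduction}
In Secret Key Establishment (SKE), Alice and Bob use noisy resources to agree on a key that is hidden from an eavesdropper, Eve. For each collection of resources, or \emph{setup}, one would like a formula for the highest key rate.

Wyner \cite{Wy75} and Csisz\'ar and K\"orner \cite{Cs78} gave such a formula for one Discrete Memoryless Broadcast Channel (DMBC) $X\to(Y,Z)$ from Alice to Bob and Eve. If Eve's channel is a stochastically degraded version of Bob's, the capacity is $\max[I(X;Y)-I(X;Z)]$. Maurer \cite{Ma93} and Ahlswede and Csisz\'ar \cite{Ah93} added free public discussion. If the channels to Bob and Eve are independent, the capacity then becomes $\max I(X;Y|Z)$. Thus, for a DMBC with both properties, the problem is solved when Bob cannot reply and when discussion is free.

Several setups lie between these extremes. Ardestanizadeh et al.\ \cite{Ar09} allowed secure feedback of limited rate and found the secrecy capacity of \emph{physically} degraded channels. Czap et al.\ \cite{Cz15} treated erasure channels with public acknowledgements. Bassi et al.\ \cite{Ba19} and Gohari and Kramer \cite{Go20} gave bounds for more general feedback models. Ahmadi and Safavi-Naini \cite{Ah10a} introduced the \emph{2DMBC} setup, in which there is one DMBC in each direction and every channel use is counted. They also solved its physically degraded case. In \cite{Ah10b} they turned to the \emph{sd-2DMBC} setup, where each DMBC is stochastically degraded with independent channels. They gave a formula for the case in which one party is restricted to i.i.d.\ inputs, and they left a single-letter characterization without this restriction as an open problem.

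Some other capacity problems have recently been shown to have no algorithmic solution. These include network coding \cite{Li23}, relay and interference networks (see \cite{Gau26} and its account of Peng's results), and quantum channels \cite{Qu26}. The closest to our work in method is \cite{Qu26}, which also obtains a capacity gap from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}. These results do not cover SKE between two classical parties, nor the degradedness and independence assumptions that make the two extremes above easy.

\subsection{Our work}
We answer the question of \cite{Ah10b} in the negative, for formulas that can be evaluated.

1) No algorithm approximates the secret-key capacity of all finite sd-2DMBCs to within an additive constant. Moreover, no algorithm lists upper bounds that always come within a constant of it. This excludes single-letter and finite-letter formulas with computable cardinality bounds.

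2) The same holds for one stochastically degraded DMBC with independent channels and feedback of any fixed positive rate. The feedback may be public or secure, and the goal may be a key or a secret message. In particular, the capacity theorem of \cite{Ar09} has no computable extension from physical to stochastic degradedness.

The idea is as follows. Bob occasionally loses a block of Alice's symbols. The channel is built so that Alice cannot afford to discard a lost block, and she must convey it again. A good retransmission is one in which Eve's new observations repeat what she already knows. We design these observations so that the best achievable overlap reveals whether a given system of constraints on permutations has a finite solution, which is undecidable. The main work is a converse that holds for all protocols, with any number of rounds.

Our channels have large alphabets, and the additive gap is small compared with their capacity. We make no claim about a fixed channel, about binary or Gaussian pairs, or about multiplicative approximation.

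\subsection{Notation}
Logarithms are to base 2, $h$ is the binary entropy function, and $[k]=\{1,\dots,k\}$. A Markov chain of random variables (RVs) is written $T_1\leftrightarrow T_2\leftrightarrow T_3$. If $T$ takes values in a finite set $\mathcal T_G$ determined by $G$, its \emph{deficiency} is
\[
\df(T|G)=\E\log|\mathcal T_G|-H(T|G).
\]
This is the average relative entropy from the uniform distribution, so it does not increase when coordinates of $T$ are deleted. For matrices, $\|\cdot\|_p$ is the Schatten $p$-norm. Thus $\|\cdot\|_2^2$ is the sum of the squared entries and $\|\cdot\|_\infty$ is the operator norm.

\subsection{Paper organization}
Section~\ref{sec-model} gives the model and the results that we use. Section~\ref{sec-main} states the theorems and describes the channels behind them. The proofs are in Section~\ref{sec-proofs}, and Section~\ref{sec-conc} concludes.

\section{Model, Definitions, and Existing Results}\label{sec-model}
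A 2DMBC consists of a forward DMBC $X_f\to(Y_f,Z_f)$ from Alice to Bob and Eve, and an independent backward DMBC $X_b\to(Y_b,Z_b)$ from Bob to Alice and Eve. All alphabets are finite. Alice and Bob have independent local randomness $R_A$ and $R_B$. A protocol makes $n_f$ forward uses and $n_b$ backward uses, in any prescribed order. Each input is a function of the sender's randomness and earlier received symbols. At the end, one party computes a key $S$ in a finite set $\mathcal S$ and the other computes an estimate $\hat S$. Eve's view, $View_E$, consists of all her channel outputs.

\begin{definition}\label{def-cap}
A protocol is \emph{$(R,\delta)$-secure} if
\begin{equation}\label{eq-secure}
\frac{\log|\mathcal S|}{n_f+n_b}>R-\delta,\qquad \Pr(\hat S\ne S)<\delta,\qquad H(S|View_E)\ge(1-\delta)\log|\mathcal S|.
\end{equation}
The \emph{secret-key capacity} $C_{sk}$ is the supremum of the rates $R$ for which such a protocol exists for every $\delta>0$.
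\end{definition}

This is the definition of \cite{Ah10a,Ah10b}, with the customary near-uniformity of the key made explicit.

\begin{definition}\cite{Ah10b}
A DMBC is \emph{stochastically degraded in favor of $Y$} if $P_{Z|X}$ is the composition of $P_{Y|X}$ with some channel, and likewise in favor of $Z$. It has \emph{independent channels} if $P_{YZ|X}=P_{Y|X}P_{Z|X}$. In an \emph{sd-2DMBC}, both DMBCs are stochastically degraded and have independent channels.
\end{definition}

In the \emph{feedback setup} \cite{Ar09}, the backward DMBC is replaced by a noiseless link that carries at most $n_fR_f$ bits in total. Rates are counted per forward use. The link is either public or hidden from Eve, and $S$ is either a key or a uniform message given to Alice in advance. We write $C_{fb}(R_f)$ for any one of the four resulting capacities.

We use two known results.

\begin{fact}\cite{Cs78}\label{fact-ck}
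Over a DMBC $X\to(Y,Z)$, for any $P_X$, a uniform message can be sent reliably and secretly at every nonnegative rate below $I(X;Y)-I(X;Z)$.
\end{fact}

\begin{fact}\cite[Theorems 7.3 and 7.4]{BCLV}, \cite[Theorem 2.31]{BCV}\label{fact-al}
From a Turing machine $\M$ one can compute a finitely generated free group, a finite set $\mathcal W$ of its elements, and a family $\mathcal A_0$ of subsets of $\mathcal W$ with the following property. Given an action of the group on a nonempty finite set, call a point \emph{accepted} if the set of elements of $\mathcal W$ that fix it belongs to $\mathcal A_0$. If $\M$ halts, then in some finite action every point is accepted. Otherwise there is $\lambda_0>0$ such that, in every finite action, at least a fraction $\lambda_0$ of the points are not accepted.
\end{fact}

In the language of \cite{BCLV}, $\mathcal W$ is the union of the challenge sets of a subgroup test, and $\mathcal A_0$ consists of the subsets that pass all challenges of positive probability.

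\section{Statement of Main Results}\label{sec-main}
\subsection{The secret-key capacity in the sd-2DMBC setup}
Let $\mathfrak C$ be the class of sd-2DMBCs with rational transition probabilities in which the forward DMBC is degraded in favor of Bob and the backward DMBC satisfies $Y_b=Z_b=X_b$. A member of $\mathfrak C$ is given to an algorithm by its transition matrices.

\begin{theorem}\label{thm-main}
Let $c_0\ge0$ be any constant.
\begin{itemize}
\item[(i)] No algorithm computes, for every $\W\in\mathfrak C$, a rational number within $c_0$ of $C_{sk}(\W)$.
\item[(ii)] Suppose that an algorithm lists pairs $(\W,u)$, with $\W\in\mathfrak C$ and $u$ rational, all of which satisfy $C_{sk}(\W)\le u$. Then there is $\W\in\mathfrak C$ for which no listed pair has $u\le C_{sk}(\W)+c_0$.
\end{itemize}
\end{theorem}

By a \emph{finite-letter formula} we mean the maximum of a computable continuous function over a probability simplex, subject to finitely many non-strict inequalities between such functions. The simplex and the functions must be computable from the channel. This includes the usual expressions in mutual informations of finitely many channel uses, with Markov and rate constraints and with auxiliary RVs of computably bounded cardinality.

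\begin{corollary}\label{cor}
No finite-letter formula equals the secret-key capacity of every sd-2DMBC, even up to an additive constant.
\end{corollary}

\subsection{Rate-limited feedback}
\begin{theorem}\label{thm-fb}
Fix $0<R_f<\infty$ and any one of the four capacities $C_{fb}(R_f)$. Both parts of Theorem~\ref{thm-main} hold for this capacity, over the class of finite rational DMBCs that are stochastically degraded in favor of Bob and have independent channels.
\end{theorem}

\subsection{The construction}\label{sec-constr}
Eve will observe Alice's symbols through \emph{probes}. These are specified by a finite alphabet $\mathcal L$ of \emph{letters}, a distribution on a set $[N]$, a flip probability $\xi^2$, and \emph{features} $\phi_s,\phi'_s:\mathcal L\to\{\pm1\}$ for $s\in[N]$. Every feature has mean zero under the uniform distribution.

There are two kinds of letters, $U$ and $V$. To probe $U_i$, draw an index $s\in[N]$ and flip the sign $\phi_s(U_i)$ with probability $\xi^2$. The result $E_i$ consists of the index and this noisy sign. A probe $E'_j$ of $V_j$ is defined in the same way from $\phi'_s$. All indices and flips are drawn independently. For any joint distribution of $U^k\in\mathcal L^k$ and $V^{k'}\in\mathcal L^{k'}$, put
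\begin{gather*}
\Cr=\sum_{i,j}I(E_i;E'_j),\qquad
\Se=\sum_{i\ne i'}I(E_i;E_{i'})+\sum_{j\ne j'}I(E'_j;E'_{j'}),\\
\Err=\df(U^k)+\df(V^{k'})+|k-k'|,
\end{gather*}
where the sums are over ordered pairs.

\begin{lemma}\label{lem-pair}
From $\M$ one can compute an integer $q_0$ and, for all integers $q\ge q_0$ and $\nu\ge2$, probes with rational probabilities and a real number $\theta_0\le1$ (to any precision), such that the following hold.
\begin{itemize}
\item[(a)] If $\M$ halts, then for all $q,\nu$ there are $k\ge1$ and a bijection $\Phi$ of $\mathcal L^k$ such that $\Cr\ge\theta_0k$ when $U^k$ is uniform and $V^k=\Phi(U^k)$.
\item[(b)] If $\M$ does not halt, then there are $q,\nu$, a number $\theta\in[0,\theta_0)$ and $\Lambda<\infty$ such that, for all $k,k'$ and all distributions,
\begin{equation}\label{eq-pair}
\Cr\le\theta k+\Lambda(\Se+\Err).
\end{equation}
\end{itemize}
\end{lemma}

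Fix these probes, an integer $m\ge1$, and $\beta\le1/4$ with $1/\beta$ an integer. Let
\[
\epsilon=\beta^2,\qquad h_0=\log|\mathcal L|,\qquad c=\lceil(m/\epsilon+m)h_0\rceil,\qquad \ell=11c^2 .
\]

\noindent\textbf{Forward input.} Alice sends $X=(\mathbf U,\mathbf V,P)$, where $\mathbf U\in\mathcal L^{m/\epsilon}$, $\mathbf V\in\mathcal L^m$, and $P\in\{0,1\}^\ell$.

\noindent\textbf{Bob's channel.} Bob always receives $\mathbf V$. He receives $\mathbf U$ with probability $1-\epsilon$; otherwise the whole block is erased, or \emph{lost}. Let $Q$ indicate a loss. He also receives a table $T$ of $\ell$-bit strings, indexed by $\mathcal L^{m/\epsilon}$. The entry $T(\mathbf U)$ equals $P$, and all other entries are independent and uniform.

\noindent\textbf{Eve's channel.} Each letter of $\mathbf V$ is probed independently with probability $\beta$. With probability $\epsilon$, Eve is \emph{blind} to $\mathbf U$; otherwise each letter of $\mathbf U$ is probed independently with probability $\epsilon$. She receives the probed positions and the results. Her channel is independent of Bob's.

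\noindent\textbf{Backward channel.} Each use carries $\ell$ bits noiselessly to both Alice and Eve.

\smallskip
Bob can simulate Eve's marginal channel by probing what he receives and declaring blindness when $\mathbf U$ is lost. Hence this pair belongs to $\mathfrak C$. Define
\[
I_B=\ell+mh_0/\epsilon,\qquad I_E=m(1-\epsilon+\beta)(1-h(\xi^2)),\qquad C_0=I_B-I_E .
\]
Here $I_B$ is the capacity of Bob's channel, attained by the uniform input, and $I_E$ is Eve's information under that input. Note that $\ell\le C_0\le\ell+c$.

\begin{proposition}\label{prop-low}
If $\M$ halts, then for all $q,\nu,\beta,m$,
\begin{equation}\label{eq-low}
C_{sk}\ge C_0+(1-\epsilon)\beta^3m\theta_0-2 .
\end{equation}
The same bound holds for $C_{fb}(R_f)$ if $h(\epsilon)<R_f$.
\end{proposition}

\begin{proposition}\label{prop-up}
If $\M$ does not halt, then there are $q,\nu$ and $\theta_2<\theta_0$ such that, for all sufficiently small $\beta$ and all $m$,
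\begin{equation}\label{eq-up}
C_{sk}\le C_0+\beta^3m\theta_2+3 .
\end{equation}
If $m\ge R_f$, the same bound with $R_f$ added holds for $C_{fb}(R_f)$.
\end{proposition}

\section{Proofs}\label{sec-proofs}
\subsection{Proof of Theorems \ref{thm-main} and \ref{thm-fb} and Corollary \ref{cor}}
Given $\M$, enumerate the parameter choices $\pi=(q,\nu,\beta,m)$ and the corresponding channels $\W_\pi$. For each one, compute an integer $z_\pi$ that is at most the right side of (\ref{eq-low}) and within 2 of it.

If $\M$ halts, then $C_{sk}(\W_\pi)\ge z_\pi$ for every $\pi$. If it does not, take $q,\nu$ from Proposition~\ref{prop-up}, and take $\beta$ so small that (\ref{eq-up}) holds and $(1-\epsilon)\theta_0>\theta_2$. Then
\[
z_\pi-C_{sk}(\W_\pi)\ge\beta^3m\,[(1-\epsilon)\theta_0-\theta_2]-7\longrightarrow\infty\qquad(m\to\infty).
\]
Suppose that some list contradicts (ii). Then $\M$ runs forever if and only if the list contains a pair $(\W_\pi,u)$ with $u<z_\pi$. This would make the non-halting machines recursively enumerable, which they are not. So (ii) holds. An algorithm as in (i) would give such a list, with a larger constant, by adding $\lceil c_0\rceil$ to its outputs. So (i) holds as well.

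For Theorem~\ref{thm-fb}, repeat the argument using only those $\beta$ below a fixed rational number $\beta_0\le 1/4$ with $h(\beta_0^2)<R_f$.

For the corollary, take a finite-letter formula and a finite grid in its simplex. Relax the constraints and raise the objective by their errors on this grid, and maximize over the grid. This gives an upper bound on the value of the formula. By compactness, these bounds converge to that value as the grid is refined. If the formula were within a constant of $C_{sk}$, adding a constant to them would contradict (ii). \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem-pair}, the probes}
\noindent\textbf{The permutation constraints.}
Take the data of Fact~\ref{fact-al}. Let $\mathcal R$ be the set of all reduced words up to some positive length, chosen so that $\mathcal W\subseteq\mathcal R$. Denote the empty word by $0$. Let $\mathcal T$ be the set of \emph{triangles} $(r_1,r_2,r_3)\in\mathcal R^3$ with $r_1r_2=r_3$. Let $\mathcal A$ consist of the subsets of $\mathcal R$ whose intersection with $\mathcal W$ is in $\mathcal A_0$.

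A \emph{system} is a family $(\sigma_r)_{r\in\mathcal R}$ of permutations of $[k]$ with $\sigma_0$ the identity. Put $\Fix(i)=\{r:\sigma_r(i)=i\}$. A point $i$ \emph{fails} if $\Fix(i)\notin\mathcal A$, or if $\sigma_{r_1}\sigma_{r_2}(i)\ne\sigma_{r_3}(i)$ for some triangle.

If $\M$ halts, some system has no failing point. Suppose that $\M$ does not halt and that a fraction $x$ of the points of a system fail. Consider the group action defined by the permutations assigned to the generators. By induction on the length $|r|$, the permutation $\sigma_r$ differs from the action of $r$ on at most a fraction $2|r|x$ of the points. (For the inverse of a generator, use a triangle with $r_3=0$.) Hence
\begin{equation}\label{eq-lambda}
x\ge\lambda:=\lambda_0\Big/\Big(1+2\sum_{r\in\mathcal R}|r|\Big)>0 .
\end{equation}

\noindent\textbf{Letters and checks.}
Let $q_0=4|\mathcal R|$ and $\xi=\nu^{-4}$. A letter is a tuple of coordinates, which are independent under the uniform distribution. A \emph{flag of mean $p$} is the indicator that a coordinate with $1/p$ possible values takes its first value.

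A \emph{check} is a triple $\tau=(r_\tau,g_\tau,g'_\tau)$, where $r_\tau\in\mathcal R$ and $g_\tau,g'_\tau$ are $\{0,1\}$-valued functions of a letter. Given a system and a distribution of $(U^k,V^k)$, the \emph{error} of $\tau$ at $i$ is
\[
e_\tau(i)=\Pr\big[g_\tau(U_i)\ne g'_\tau(V_{\sigma_{r_\tau}(i)})\big].
\]
We use the following coordinates and checks.
\begin{itemize}
\item Each triangle has its own flags $\mathsf a,\mathsf b$ of mean $\xi$ and $\mathsf c$ of mean $1/4$. Its checks are four copies of $(r_1,\mathsf c,\mathsf c)$, together with
\begin{equation}\label{eq-tri}
(0,\mathsf{ac},\mathsf b),\qquad(r_2,\mathsf b,\mathsf b),\qquad(r_3,\mathsf b,\mathsf{ac}).
\end{equation}
\item There is one more flag $\mathsf t$ of mean $\xi$, and a vector of colors $\mathsf y\in[q]^{\mathcal R}$. The \emph{color checks} are $(r,\one\{\mathsf y_r=z\},\one\{\mathsf y_r=z\})$ for $r\in\mathcal R$ and $z\in[q]$. With $\Eq(x,y)=\{r:x_r=y_r\}$, the \emph{fixed-point checks} are
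\begin{equation}\label{eq-fix}
\big(0,\ \mathsf t\,\one\{\mathsf y=x\},\ \mathsf t\,\one\{\Eq(x,\mathsf y)\in\mathcal A\}\big),\qquad x\in[q]^{\mathcal R}.
\end{equation}
\end{itemize}
Every $g_\tau$ and $g'_\tau$ has uniform mean at most $1/4$. Let $n_{\mathcal A}$ be the number of $x$ with $\Eq(x,y)\in\mathcal A$; it does not depend on $y$. Since $\one\{g\ne g'\}=g+g'-2gg'$, the errors of the checks (\ref{eq-fix}) at $i$ add up to
\begin{equation}\label{eq-fixsum}
\E\,\mathsf t(U_i)+n_{\mathcal A}\,\E\,\mathsf t(V_i)-2\Pr\big[\mathsf t(U_i)=\mathsf t(V_i)=1,\ \Eq(\mathsf y(U_i),\mathsf y(V_i))\in\mathcal A\big].
\end{equation}

\noindent\textbf{Features.}
A letter has, in addition, a sign $\mathsf o_r$ for each $r\in\mathcal R$ and two signs $\mathsf p_\tau,\bar{\mathsf p}_\tau$ for each check. The features $\phi_s$ are the signs $\mathsf o_r$ and, for each check, the four functions
\begin{equation}\label{eq-feat}
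\mathsf o_{r_\tau}\mathsf p_\tau,\qquad\mathsf p_\tau,\qquad\bar{\mathsf p}_\tau,\qquad\mathsf p_\tau\bar{\mathsf p}_\tau(-1)^{g_\tau}.
\end{equation}
The features $\phi'_s$ are the same with $g'_\tau$ in place of $g_\tau$. Different features contain different nonconstant monomials in the signs. So each of the two families is orthonormal, with mean zero, under the uniform distribution. The number $N$ of features does not depend on $\nu$.

Index $s$ has probability $w_s/\bar w$, where $w_s=1+s/\nu$ and $\bar w=\sum_sw_s$. Finally, let
\begin{gather}
\kappa=2|\mathcal T|+n_{\mathcal A}-1,\qquad\kappa_1=\kappa+2|\mathcal R|/q,\nonumber\\
\theta_0=\bar w^{-2}\Big[\sum_sw_s^2-w_N^2\,N\,h\big(\kappa_1\xi/N+2\xi^2\big)\Big].\label{eq-theta0}
\end{gather}
Since $\kappa_1\le N$ and $\xi\le1/16$, the argument of $h$ is less than $1/2$.

\medskip
\noindent\textbf{Proving (a).}
Take a system with no failing point. The map $\Phi$ moves coordinates from $U^k$ to $V^k$; moving a flag means moving the coordinate behind it.

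The coordinates $\mathsf o_r$ and $\mathsf y_r$ of $U_i$, and the signs of all checks with $r_\tau=r$, go to the same places in $V_{\sigma_r(i)}$. The flag $\mathsf t$ goes to $V_i$. For a triangle, $\mathsf c(U_i)$ goes to $V_{\sigma_{r_1}(i)}$. Its other two flags undergo a controlled swap. With $j=\sigma_{r_2}(i)$ and $l=\sigma_{r_3}(i)=\sigma_{r_1}(j)$, set
\[
(\mathsf b(V_j),\mathsf a(V_l))=
\begin{cases}(\mathsf a(U_j),\mathsf b(U_i))&\text{if }\mathsf c(U_j)=1,\\
(\mathsf b(U_i),\mathsf a(U_j))&\text{if }\mathsf c(U_j)=0.\end{cases}
\]
Each coordinate is used once, and the controls can be read from $V^k$. So $\Phi$ is a bijection.

The color checks and the checks $(r_1,\mathsf c,\mathsf c)$ have no error. Since $\mathsf c(V_l)=\mathsf c(U_j)$, the checks (\ref{eq-tri}) have errors $3\xi/4$, $\xi(1-\xi)/2$ and $3\xi/4$. The set $\Eq(\mathsf y(U_i),\mathsf y(V_i))$ equals $\Fix(i)$ with probability at least $1-|\mathcal R|/q$, independently of $\mathsf t(U_i)$. So (\ref{eq-fixsum}) is at most $(n_{\mathcal A}-1+2|\mathcal R|/q)\xi$. Altogether $\sum_\tau e_\tau(i)\le\kappa_1\xi$.

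Pair feature $s$ of $U_i$ with feature $s$ of the letter that received its signs. The two are uniform signs, and they agree except for the last feature in (\ref{eq-feat}), where they differ with probability $e_\tau(i)$. After the flips, the probability $p$ of disagreement is at most $\kappa_1\xi/N+2\xi^2$ on average over $s$. Each pair contributes $\bar w^{-2}w_s^2(1-h(p))$ to $\Cr$. Concavity of $h$ gives $\Cr\ge\theta_0k$.

\medskip
\noindent\textbf{Proving (b).}
Fix $q\ge q_0$ with $2|\mathcal R|/q<3\lambda/8$. We may assume $k=k'$, by padding the shorter sequence with independent uniform letters. Put $\eta=\Se+\Err$ and $L=\xi\log(1/\xi)$.

Below, $O(\cdot)$ and $o(1)$ refer to $\nu\to\infty$, with constants depending only on $\M$ and $q$. The symbol $\Lambda$ denotes a constant that may also depend on $\nu$ and may change from line to line. None of these depends on $k$ or on the distribution.

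For $x=(i,s)$, let $\tilde\phi_x$ be $\phi_s(U_i)$ after an independent flip, let $\mu_x$ be its mean, and let $w_x=w_s$. Define $\tilde\phi'_y$, $\mu'_y$ and $w_y$ in the same way from $V^k$. Then
\[
\bar w^2\,\Cr=\sum_{x,y}w_xw_y\,I(\tilde\phi_x;\tilde\phi'_y).
\]
Let $\Gamma$ and $\Gamma'$ be the covariance matrices of the two families, and let $C$ be their cross-covariance matrix.

\emph{Step 1: $C$ is close to a contraction.}
By Pinsker's inequality, the squared covariance of two signs is at most $2\ln2$ times their mutual information. So $\Se$ controls the entries of $\Gamma$ and $\Gamma'$ between different letters. Pinsker's inequality and $\sum_i\df(U_i)\le\df(U^k)$ control the means and the entries within a letter, and likewise for $V^k$. Thus
\begin{equation}\label{eq-gram}
\|\Gamma-I\|_2^2+\|\Gamma'-I\|_2^2+\sum_x\mu_x^2+\sum_y\mu_y'^2\le\Lambda\eta .
\end{equation}
The joint covariance matrix is positive semidefinite. Hence $C=\Gamma^{1/2}K\Gamma'^{1/2}$ for some $K$ with $\|K\|_\infty\le1$. Write $\Gamma^{1/2}=I+\Xi$ and $\Gamma'^{1/2}=I+\Xi'$. Since $|\sqrt z-1|\le\min(|z-1|,|z-1|^{1/2})$, both $\|\Xi\|_2$ and $\|\Xi\|_4^2$ are at most $\|\Gamma-I\|_2$, and likewise for $\Xi'$. By H\"older's inequality,
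\begin{equation}\label{eq-CK}
\|C-K\|_2\le\|\Xi\|_2+\|\Xi'\|_2+\|\Xi\|_4\|\Xi'\|_4\le\sqrt{\Lambda\eta}.
\end{equation}
Every row and column of $K$ has Euclidean norm at most 1.

\emph{Step 2: from information to correlation.}
Two uniform signs with correlation $\rho$ have mutual information
\[
f(\rho)=1-h\Big(\frac{1-\rho}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)} .
\]
The ratio $\bar f(\rho)=f(\rho)/\rho^2$ is continuous and strictly increasing in $|\rho|$, and $\bar f(1)=1$.

For general signs with means $\mu,\mu'$ and covariance $\rho$, each joint probability differs from the product of its marginals by $\pm\rho/4$. The function $[(1+z)\ln(1+z)-z]/z^2$ is continuous on $[-1,\infty)$. Therefore the mutual information equals $\rho^2J(\mu,\mu',\rho)$, where $J$ is continuous on the compact set of distributions whose marginal probabilities are at least $\xi^2$, and $J(0,0,\rho)=\bar f(\rho)$. The flips keep our distributions in this set. Boundedness and uniform continuity of $J$ give, for every $\delta>0$, a constant $\Lambda_\delta$ such that
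\[
I(\tilde\phi_x;\tilde\phi'_y)\le f(K_{xy})+K_{xy}^2\big[\delta+\Lambda_\delta(\mu_x^2+\mu_y'^2)\big]+\Lambda_\delta(C_{xy}-K_{xy})^2 .
\]
Take $\delta=\xi/(Nw_N^2)$ and sum, using (\ref{eq-gram}), (\ref{eq-CK}) and the row and column norms of $K$:
\begin{equation}\label{eq-CrK}
\bar w^2\,\Cr\le\sum_{x,y}w_xw_yf(K_{xy})+\xi k+\Lambda\eta .
\end{equation}

\emph{Step 3: most features have a partner.}
Call $(x,y)$ a \emph{link} if $x$ and $y$ have the same index $s$ and $|K_{xy}|\ge0.99$. Each row and each column contains at most one link. For a link put $p_x=(1-|K_{xy}|)/2$. Let $\psi(p)=1-\bar f(1-2p)$. This function is increasing on $[0,1/2]$, and $\psi(p)\sim p\log(1/p)$ as $p\to0$.

If $\rho$ is the largest absolute entry of a row or column of $K$, then the sum of $f$ along it is at most $\bar f(\rho)$. Using $2w_xw_y=w_x^2+w_y^2-(w_x-w_y)^2$ and $w_x\ge1$, we obtain
\begin{equation}\label{eq-loss}
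\sum_{x,y}w_xw_yf(K_{xy})\le k\sum_sw_s^2-\mathrm{Loss},\qquad
\mathrm{Loss}=\sum_{\text{links}}\psi(p_x)+\frac{c_1k_u}{\nu^2},
\end{equation}
where $k_u$ is the number of rows without a link and $c_1>0$ is an absolute constant. Indeed, the row and the column of a link each lose at least $\psi(p_x)/2$. A row with no entry of size $0.99$ loses at least $(1-\bar f(0.99))/2$. Any other row without a link has such an entry at a different index, and loses at least $f(0.99)/(2\nu^2)$ through the term $(w_x-w_y)^2$.

We claim that
\begin{equation}\label{eq-claim}
\mathrm{Loss}\ge\big(\kappa+3\lambda/8-o(1)\big)Lk-\Lambda\eta .
\end{equation}
Since $L=4\nu^{-4}\log\nu$, this is clear for large $\nu$ if $k_u\ge k/\nu$. Assume from now on that $k_u<k/\nu$.

\emph{Step 4: the links define a system.}
For each index $s$, extend its links to a permutation of $[k]$. Renumber the $V$-letters so that the permutation of the feature $\mathsf o_0$ is the identity, and let $\sigma_r$ be the permutation of the feature $\mathsf o_r$. The $N$ permutations define a bipartite graph of degree at most $N$ on the letters. Call $i$ \emph{regular} if the following hold.
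\begin{itemize}
\item Every row $x$ of every $U$-letter within distance 2 of $U_i$ has a link $(x,y)$, with $|C_{xy}-K_{xy}|\le\xi^2$ and $|\mu_x|\le\xi^2$.
\item The $U$-letters within distance 3 of $U_i$ are jointly within $\xi^2$ of uniform in total variation, and so are the $V$-letters within that distance.
\end{itemize}
Each letter lies in $O(1)$ of these neighborhoods. By Shearer's inequality, their deficiencies add up to $O(\Err)$. Pinsker's and Markov's inequalities, with (\ref{eq-gram}) and (\ref{eq-CK}), now show that at most $O(k/\nu)+\Lambda\eta$ points are not regular.

Let $i$ be regular, and let $U_j$ be within distance 2 of $U_i$. Before the flips, each feature $x$ of $U_j$ equals its partner times the sign of $K_{xy}$, except with probability $p_x+\xi^2\le0.005+\xi^2$. Consider either of the triples
\[
\big(\mathsf o_{r_\tau},\ \mathsf p_\tau,\ \mathsf o_{r_\tau}\mathsf p_\tau\big),\qquad
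\big(\mathsf p_\tau,\ \bar{\mathsf p}_\tau,\ \mathsf p_\tau\bar{\mathsf p}_\tau(-1)^{g_\tau}\big).
\]
Its product has mean at least $1/2-O(\xi^2)$. So the signed product of its partners has mean at least $0.4$ for large $\nu$. If the partners were not all in one letter, one of them would be alone in its letter, and this mean would be $O(\xi^2)$. Hence all partners lie in $V_{\sigma_{r_\tau}(j)}$.

For the second triple, the product of the partners is then $(-1)^{g'_\tau}$, which has positive mean. So the three signs of $K$ multiply to $+1$. If $x_1,x_2,x_3$ are the rows of this triple, it follows that
\begin{equation}\label{eq-ep}
e_\tau(j)\le p_{x_1}+p_{x_2}+p_{x_3}+3\xi^2 .
\end{equation}
Different pairs $(\tau,j)$ use disjoint sets of rows in (\ref{eq-ep}).

\emph{Step 5: failing points cause extra errors.}
Let $i$ be regular. For a triangle, put $j=\sigma_{r_2}(i)$, $l=\sigma_{r_3}(i)$ and $j'=\sigma_{r_1}^{-1}(l)$. The triangle is violated at $i$ exactly when $j\ne j'$. Write
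\[
a=\mathsf a(U_j),\quad b=\mathsf b(U_i),\quad z=\mathsf c(U_j),\qquad a'=\mathsf a(V_l),\quad b'=\mathsf b(V_j),\quad z'=\mathsf c(V_l).
\]
\emph{Charge} to $i$ the error of the first check in (\ref{eq-tri}) at $j$ and the errors of the other two at $i$. Their sum is
\[
\tfrac92\xi-2\,\E[azb'+bb'+ba'z']+O(\xi^2).
\]
Outside the event that $ab=1$ or $a'b'=1$, which has probability $O(\xi^2)$, we have
\[
azb'+bb'+ba'z'\le b'z+b-bz(1-z').
\]
This is checked in the three cases $b=0$, $(b,b')=(1,1)$ and $(b,b')=(1,0)$.

Let $e(\cdot)$ be the error of $(r_1,\mathsf c,\mathsf c)$. Replacing $z$ by $\mathsf c(V_{\sigma_{r_1}(j)})$ in the first expectation below, and $z'$ by $\mathsf c(U_{j'})$ in the second, gives
\[
\E[b'z]\le\tfrac14\xi+e(j)+O(\xi^2),\qquad
\E[bz(1-z')]\ge\tfrac3{16}\xi\,\one\{j\ne j'\}-e(j')-O(\xi^2).
\]
Also charge to $i$ two copies of this check at $j$ and the other two at $j'$. The total charge from the triangle is then at least
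\begin{equation}\label{eq-tricharge}
2\xi+\tfrac38\xi\,\one\{j\ne j'\}-O(\xi^2).
\end{equation}

Next let $\hat y_r=\mathsf y_r(U_{\sigma_r^{-1}(i)})$. Charge to $i$ the fixed-point checks at $i$ and, for each $r$, the color checks of $r$ at $\sigma_r^{-1}(i)$. The latter add up to $2\sum_r\Pr[\mathsf y_r(V_i)\ne\hat y_r]$, which pays for replacing $\mathsf y(V_i)$ by $\hat y$ in (\ref{eq-fixsum}). So this charge is at least
\[
(n_{\mathcal A}+1)\xi-2\Pr\big[\mathsf t(U_i)=1,\ \Eq(\mathsf y(U_i),\hat y)\in\mathcal A\big]-O(\xi^2).
\]
For uniform $U$-letters, $\Eq(\mathsf y(U_i),\hat y)=\Fix(i)$ with probability at least $3/4$, independently of $\mathsf t(U_i)$. The charge is therefore at least
\begin{equation}\label{eq-fixcharge}
(n_{\mathcal A}-1)\xi+\xi\,\one\{\Fix(i)\notin\mathcal A\}-O(\xi^2).
\end{equation}

\emph{Step 6: summing the charges.}
For each check, the point at which it is charged to $i$ is the image of $i$ under a permutation. So no pair $(\tau,j)$ is charged twice. By (\ref{eq-ep})--(\ref{eq-fixcharge}), the regular points have disjoint sets $\mathcal X_i$ of linked rows with
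\[
\sum_{x\in\mathcal X_i}p_x\ge\big(\kappa+\tfrac38\one\{i\text{ fails}\}\big)\xi-O(\xi^2).
\]
The properties of $\psi$ give $\psi(p)\ge(1-o(1))\min\{p,(\kappa+1)\xi\}\log(1/\xi)$, uniformly in $p$. Hence
\[
\sum_{x\in\mathcal X_i}\psi(p_x)\ge\big(\kappa+\tfrac38\one\{i\text{ fails}\}-o(1)\big)L .
\]
Summing over the regular points and using (\ref{eq-lambda}) proves (\ref{eq-claim}).

Since $\xi=o(L)$, relations (\ref{eq-CrK})--(\ref{eq-claim}) give (\ref{eq-pair}) with
\[
\bar w^2\theta=\sum_sw_s^2-\big(\kappa+3\lambda/8-o(1)\big)L .
\]
On the other hand, (\ref{eq-theta0}) gives
\[
\bar w^2\theta_0=\sum_sw_s^2-\big(\kappa+2|\mathcal R|/q+o(1)\big)L .
\]
By the choice of $q$, we have $0\le\theta<\theta_0$ for large $\nu$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop-low}, the retransmission protocol}
We describe an experiment with $t$ phases of $n_0$ forward uses each, where $\epsilon n_0$ is an integer. Put $n=tn_0$, and take $k$ and $\Phi$ from Lemma~\ref{lem-pair}(a).

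\noindent\textbf{Encoding.}
Every $\mathbf U$ and every $P$ is fresh and uniform. After each phase, Bob reports the positions of its first $\epsilon n_0$ lost blocks, or of all of them if there are fewer. There are at most $2^{n_0h(\epsilon)}$ possible reports, and the reported blocks contain at most $n_0m$ letters. Alice splits these letters into groups of $k$, ignores the remainder, and applies $\Phi$ to each group. She sends the results as $V$-letters in the next phase. All other $V$-letters are fresh and uniform. As $t,n_0\to\infty$, the expected number of letters that are sent again is $(1-o(1))nm$.

\noindent\textbf{Bob's information.}
Let $R_A$ be Alice's supply of fresh symbols. It is independent of $Q^n$. Given $Q^n$, the received $U$-letters, the $V$-letters and the tables are jointly uniform. Given also $R_A$, only the unused table entries are random. Hence $I(R_A;Y_f^n)=nI_B$.

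\noindent\textbf{Eve's information.}
The reports are functions of $Q^n$. Given $Q^n$ and the probed positions, the probes of $U$-letters are independent, with uniform signs, and so are the probes of $V$-letters. Therefore $I(R_A;Z_f^n|Q^n)$ equals $nI_E$ minus the conditional mutual information between these two families.

By independence within each family, this mutual information is at least the sum of $I(E_i;E'_j)$ over the probed pairs. Each pair is probed with probability $(1-\epsilon)\epsilon\beta$. Lemma~\ref{lem-pair}(a) gives
\[
I(R_A;View_E)\le nI_E-(1-\epsilon)\beta^3nm\theta_0+o(n).
\]

\noindent\textbf{Key derivation.}
The experiment is a DMBC from $R_A$ to the views of Bob and Eve. Apply Fact~\ref{fact-ck} to independent repetitions of it, and let $t,n_0\to\infty$. Alice can send a secret message at any rate below
\[
R^*=C_0+(1-\epsilon)\beta^3m\theta_0
\]
per forward use, with public feedback of any rate above $h(\epsilon)$. This proves the bound for all four capacities $C_{fb}(R_f)$. In the 2DMBC, the reports take at most $n/\ell$ backward uses when $n_0$ is large. Since $R^*\le2\ell$, we get $C_{sk}\ge R^*\ell/(\ell+1)\ge R^*-2$. \hfill$\blacksquare$

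\subsection{Proof of Proposition \ref{prop-up}}
Assume that $\M$ does not halt, and take $q,\nu,\theta,\Lambda$ from Lemma~\ref{lem-pair}(b). Fix $\theta<\theta_1<\theta_2<\theta_0$.

Lemma~\ref{lem-pair} concerns pairs of letters, whereas a code may spread its dependence over many letters. We first show that this does not help when probes are sparse. The use of a sparse random observation to remove correlations is related to the pinning argument of Montanari \cite{Mo08}.

Probe each $U$-letter with probability $a$ and each $V$-letter with probability $b$, independently. Let $D(a,b)$ be the deficiency of the resulting signs, given the probed positions and the indices. Let $D(a,b|G)$ be the same quantity given also an RV $G$.

\begin{lemma}\label{lem-sparse}
There are $\gamma>0$ and $\Lambda_1<\infty$ with the following property. Let $(G,U^k,V^{k'})$ be finite RVs, where $k$ is a function of $G$, $k'$ is constant, and $\E k=k'$. Put $\Delta_U=\df(U^k|G)$ and $\Delta_V=\df(V^{k'}|G)$. Then for $a,b\le\gamma$,
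\[
D(a,b|G)\le ab\,[\theta_1k'+\Lambda_1(\Delta_U+\Delta_V)]+a\Delta_U+b\Delta_V .
\]
\end{lemma}

\begin{IEEEproof}
First omit $G$, and allow any $k,k'$. For a set $\mathcal I$ of letters, let $d(\mathcal I)$ be the deficiency of their probed signs given the indices. Adding a letter increases $d$ by an amount in $[0,1]$. The second difference for two added letters is the mutual information between their probes, given the probes of $\mathcal I$.

The polynomial $D$ is the expectation of $d$ over a random set. It is therefore nondecreasing and convex in each variable, with Lipschitz constants $k$ and $k'$. Data processing gives $D(1,0)\le\df(U^k)$ and $D(0,1)\le\df(V^{k'})$. By convexity in each variable, for $a\le a'$ and $b\le b'$,
\begin{equation}\label{eq-scale}
D(a,b)\le\frac{ab}{a'b'}D(a',b')+a\df(U^k)+b\df(V^{k'}).
\end{equation}

Now apply (\ref{eq-pair}) to the conditional distribution of the unprobed letters, given the whole observation, and average. We denote partial derivatives by subscripts. By the formula for second differences, the average of $\Cr$ is $(1-a)(1-b)D_{ab}$, and the average of $\Se$ is $(1-a)^2D_{aa}+(1-b)^2D_{bb}$. Each probe reveals at most one bit and removes one letter, so the average of the error term is at most $\Err+3(ak+bk')$. Thus
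\begin{equation}\label{eq-pde}
(1-a)(1-b)D_{ab}\le\theta k+\Lambda\big[D_{aa}+D_{bb}+\Err+3(ak+bk')\big],
\end{equation}
and all three second derivatives are nonnegative.

We claim that there are $\gamma$ and $\Lambda_1$ such that every distribution satisfies
\begin{equation}\label{eq-gamma}
D(\gamma,\gamma)\le\gamma^2[\theta_1k+\Lambda_1\Err].
\end{equation}
If not, then for each $j\ge2$ there is a distribution with $D(1/j,1/j)>j^{-2}\theta_1k+j^3\Err$. Since $D\le2k+\Err$, it has $k\ge1$ and $\Err\le2k/(j^3-1)$. The functions $D/k$ are uniformly Lipschitz, so a subsequence converges uniformly on $[0,1]^2$ to a function $D^*$. This limit vanishes on the axes and is convex in each variable. By (\ref{eq-scale}), it satisfies $D^*(a,b)\ge\theta_1ab$.

It follows that $D^*(a,b)/(ab)$ is nondecreasing in each variable and has a finite limit $v\ge\theta_1$ at the origin. Hence $D^{(u)}(a,b)=u^{-2}D^*(ua,ub)$ converges uniformly to $vab$ as $u\to0$.

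Let $\omega\ge0$ be smooth, with compact support in $(0,1)^2$ and integral 1. Evaluate (\ref{eq-pde}) at $(ua,ub)$, divide by $k$, integrate against $\omega$ by parts, and pass to the limit along the subsequence. This gives
\[
(1-u)^2\int D^{(u)}\omega_{ab}\le\theta+6\Lambda u+\Lambda\int D^{(u)}(\omega_{aa}+\omega_{bb}).
\]
As $u\to0$, the left side tends to $v$ and the right side tends to $\theta$. This contradicts $v\ge\theta_1$ and proves (\ref{eq-gamma}).

Finally, take $t$ independent copies of $(G,U^k,V^{k'})$. Apply (\ref{eq-gamma}) to the concatenated letters for each value of $G^t$, and average. Deficiencies add over the copies, and the expected difference between the two lengths is $o(t)$. Dividing by $t$ and letting $t\to\infty$ gives $D(\gamma,\gamma|G)\le\gamma^2[\theta_1k'+\Lambda_1(\Delta_U+\Delta_V)]$. Now use (\ref{eq-scale}).
\end{IEEEproof}

Take any $\beta$ with
\begin{equation}\label{eq-beta}
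\beta\le\min\{\gamma,1/4\},\qquad\Lambda_1\beta\le1,\qquad\theta_1+(2h_0+1)\beta\le\theta_2 .
\end{equation}
Consider an $(R,\delta)$-secure protocol with $n=n_f$ and $\delta\le1/4$. Since $C_0\ge\ell$, we may assume that $R\ge\ell$. We may also take $R_A$ and $R_B$ to be finite, since each only selects one of finitely many deterministic strategies.

We drop the subscript $f$. Let $F_t$ be what Bob sends after the $t$-th forward use, and let $F=(F_0,\dots,F_n)$. The views are $A=(R_A,F)$ and $B=(R_B,Y^n)$. Put $G=(F,Q^n)$, which is a function of $B$. The probability of a realization of $(B,Z^n)$ depends on $R_A$ only through the channel inputs. Hence
\begin{equation}\label{eq-markov}
R_A\leftrightarrow(X^n,F)\leftrightarrow(B,Z^n),
\end{equation}
and the same chain holds with $G$ in place of $F$.

\medskip
\noindent\textbf{Bob must learn almost all of the input.}
Given $B$, draw a conditionally independent copy $R'_A$ of $R_A$. Let $A'=(R'_A,F)$, and let $X'_t=(\mathbf U'_t,\mathbf V'_t,P'_t)$ be the inputs computed from $A'$. The key can be estimated from $A$ and from $A'$ with error probabilities whose sum is at most $2\delta$. Since $I(A;A')\ge H(S)-H(S|A)-H(S|A')$, Fano's inequality and (\ref{eq-secure}) give
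\begin{equation}\label{eq-fano}
H_\delta:=(1-3\delta)\log|\mathcal S|-2h(\delta)\le\min\{I(A;B|View_E),\ I(A;A')\}.
\end{equation}

For small $\delta$ we have
\begin{equation}\label{eq-budget}
H_\delta\ge(\ell-1)n,\qquad H(F)\le2n(c+1).
\end{equation}
In the feedback setup this follows from $R\ge\ell$ and $R_f\le m\le c$. In the 2DMBC, (\ref{eq-markov}) and (\ref{eq-fano}) give
\[
(\ell-1)(n+n_b)\le H_\delta\le H(X^n)\le n(\ell+c),
\]
so $H(F)\le\ell n_b\le2n(c+1)$.

Generate each table $T_t$ from a uniform table $\tilde T_t$ by overwriting entry $\mathbf U_t$ with $P_t$. The tables $\tilde T^n$ are independent of $R_A$, so
\[
\df(\tilde T^n|R_A,F,\mathbf U'^n)\le H(F)+nc .
\]
The pairs $(A',B)$ and $(A,B)$ have the same distribution, so $P'_t=T_t(\mathbf U'_t)$. Whenever $\mathbf U'_t\ne\mathbf U_t$, the string $P'_t$ is therefore an entry of $\tilde T_t$ at a position determined by $(R_A,F,\mathbf U'^n)$. Let $n_d$ be the expected number of such $t$. Then
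\[
H(P'^n|R_A,F,\mathbf U'^n)\ge\ell n_d-H(F)-nc .
\]
By (\ref{eq-markov}) applied to the copy, $R'_A\leftrightarrow(X'^n,F)\leftrightarrow R_A$. Therefore
\[
I(A;A')=H(F)+I(R_A;X'^n|F)\le2H(F)+2nc+\ell(n-n_d).
\]
With (\ref{eq-fano}) and (\ref{eq-budget}), this gives $\ell n_d\le(6c+5)n$, so $cn_d\le n$. The input is determined by $B$ and $\mathbf U^n$. Applying Fano's inequality to each block, we conclude that
\begin{equation}\label{eq-learn}
H(X^n|B)=H(\mathbf U^n|B)\le H(\mathbf U^n|\mathbf U'^n)\le n+cn_d\le2n .
\end{equation}

\medskip
\noindent\textbf{Uniformity of the letters.}
Define $\Delta=nI_B-I(R_A;B|G)$. Each forward use adds at most $I_B$ to $I(R_A;B)$, so
\begin{equation}\label{eq-IG}
0\le I(R_A;G)=I(R_A;B)-I(R_A;B|G)\le\Delta .
\end{equation}
Let $U_{\rm rec}$ and $U_{\rm lost}$ be the $U$-letters in the received and the lost blocks.

Write $Y_t=(Y^\circ_t,T_t)$. At any time, let $\tilde B$ be Bob's current view, and let $\Pi$ consist of the feedback and the outputs $Y^\circ$ so far. The quantity $I(R_A;\tilde B|\Pi)$ starts at zero. Feedback cannot increase it, since feedback is a function of $\tilde B$. After a forward use it becomes
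\[
I(R_A;\tilde B|\Pi,Y^\circ_t)+I(R_A;T_t|\tilde B,Y^\circ_t)\le I(R_A;\tilde B|\Pi)+\ell,
\]
because $Y^\circ_t\leftrightarrow(R_A,\Pi)\leftrightarrow\tilde B$ and all but $\ell$ bits of $T_t$ are fresh noise. At the end of the protocol this gives $I(R_A;B|G)\le H(\mathbf V^n,U_{\rm rec}|G)+n\ell$, that is,
\begin{equation}\label{eq-rec}
\df(\mathbf V^n,U_{\rm rec}|G)\le\Delta .
\end{equation}

The lost letters are also nearly uniform, because Alice cannot foresee a loss. Let $G_t=(F_0,Q_1,F_1,\dots,Q_t,F_t)$. Let $\bar{\mathbf U}_t$ equal $\mathbf U_t$ if that block is lost, and be empty otherwise. Expand $H(\bar{\mathbf U}^n,G)$ by the chain rule in the order $F_0,Q_1,\bar{\mathbf U}_1,F_1,Q_2,\dots$. Since $\bar{\mathbf U}^t$ is a function of $(R_A,G_{t-1},Q_t)$, the terms of the $F$'s and $Q$'s add up to at least $H(G|R_A)$. Since $Q_t$ is independent of the past and of $\mathbf U_t$, the term of $\bar{\mathbf U}_t$ is
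\[
\epsilon H(\mathbf U_t|\bar{\mathbf U}^{t-1},G_{t-1})\ge\epsilon H(\mathbf U_t|\mathbf U^{t-1},G).
\]
Thus $H(U_{\rm lost}|G)\ge\epsilon H(\mathbf U^n|G)-I(R_A;G)$. By (\ref{eq-rec}), $H(\mathbf U^n|G)\ge(1-\epsilon)nmh_0/\epsilon-\Delta$. The expected number of lost letters is $nm$. With (\ref{eq-IG}), we obtain
\begin{equation}\label{eq-lost}
\Delta_U:=\df(U_{\rm lost}|G)\le\epsilon nmh_0+2\Delta .
\end{equation}

\medskip
\noindent\textbf{Eve's information.}
Let $D_E$ be the deficiency of Eve's signs, given $G$, the probed positions and the indices. Her positions, indices and flips are independent of $(X^n,G)$, so
\begin{equation}\label{eq-eve}
I(X^n;Z^n|G)=nI_E-D_E .
\end{equation}
Removing blindness adds probes, and so can only increase $D_E$. After this change, the deficiency is convex in the probability $\epsilon$ with which the received $U$-letters are probed.

If that probability is set to 0, the deficiency is $D(\epsilon,\beta|G)$ for the letters $(U_{\rm lost},\mathbf V^n)$. If it is set to 1, the deficiency is at most $\Delta+\epsilon nm$, by (\ref{eq-rec}) and because each probe of a lost letter adds at most one bit. Lemma~\ref{lem-sparse}, with (\ref{eq-beta}), (\ref{eq-rec}) and (\ref{eq-lost}), now gives
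\begin{align}
D_E&\le\epsilon\beta\theta_1nm+2\epsilon\Delta_U+(\epsilon+\beta)\Delta+\epsilon(\Delta+\epsilon nm)\nonumber\\
&\le\beta^3nm\,[\theta_1+(2h_0+1)\beta]+(6\epsilon+\beta)\Delta\nonumber\\
&\le\beta^3nm\theta_2+\Delta .\label{eq-DE}
\end{align}

\medskip
\noindent\textbf{The key rate.}
Combining these estimates,
\begin{align*}
I(A;B|Z^n,F)&\overset{(a)}{\le}n+H(X^n|Z^n,G)\\
&=n+I(X^n;B|G)+H(X^n|B)-I(X^n;Z^n|G)\\
&\overset{(b)}{\le}n+(nI_B-\Delta)+2n-nI_E+D_E\\
&\overset{(c)}{\le}n\,(C_0+\beta^3m\theta_2+3).
\end{align*}
Here (a) uses $H(Q^n)\le n$ and (\ref{eq-markov}). Step (b) uses (\ref{eq-learn}), (\ref{eq-eve}) and the fact that $X^n$ is a function of $(R_A,G)$. Step (c) is (\ref{eq-DE}).

In the 2DMBC, and with public feedback, $View_E=(Z^n,F)$. So (\ref{eq-fano}) yields (\ref{eq-up}) as $\delta\to0$. With secure feedback, use $I(A;B|Z^n)\le I(A;B|Z^n,F)+nR_f$. A message is a special case of a key, since it can be included in $R_A$. \hfill$\blacksquare$

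\section{Conclusion}\label{sec-conc}
Over the class of all finite alphabets, no algorithm approximates the secret-key capacity of the sd-2DMBC setup to within an additive constant. Hence the single-letter characterization sought in \cite{Ah10b} cannot exist with computable cardinality bounds. The same holds for stochastically degraded wiretap channels with feedback of any fixed positive rate. The difficulty comes from limited interaction, since the same forward channels have single-letter key capacities both without feedback and with free public discussion. Our results do not exclude formulas with unbounded auxiliary alphabets. They also leave open the cases of fixed alphabets, such as binary symmetric pairs, and of pairs in which both DMBCs are degraded in favor of Eve.

\end{document}
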